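# The Exact Order of Weak Exhaustiveness of Simplicial Subdivision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nested sequences of simplices with $n\ge3$ vertices, produced by arbitrary radial subdivisions of which some are longest-edge bisections. Tuy proved that infinitely many bisections make such a sequence weakly exhaustive. We determine the exact order of this property in every fixed dimension. Let $\kappa=2-2^{1-\lfloor (n-1)/2\rfloor}$. After $m$ bisections some subdivision point has come within $O(m^{-1/\kappa})$ of a vertex, and this order is attained in the worst case. If every $N$th subdivision is a bisection ($N\ge3$) and $\gamma_k$ is nonincreasing, then keeping the $k$th subdivision point at relative distance at least $\gamma_k$ from the vertices guarantees exhaustiveness if and only if $\sum\gamma_k^\kappa=\infty$. A depth bound $O(\varepsilon^{-\kappa})$ follows for a simplicial algorithm for d.c. programs with Lipschitz data.

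**Key words.** Branch and bound, global optimization, radial subdivision, bisection, exhaustive and weakly exhaustive processes, rate of convergence.

## 1. Introduction

Along each branch of its search tree, a simplicial or conical algorithm produces simplices $S_0\supset S_1\supset\cdots$, where $S_{k+1}$ arises from $S_k=[s^{k1},\dots,s^{kn}]$ by substituting a point $w^k\in S_k$ for one vertex. The sequence is *exhaustive* if the Euclidean diameter $\delta_k$ of $S_k$ satisfies

$$\delta_k\to0. \tag{1}$$

Repeated bisection of a longest edge achieves (1) at a geometric rate [6], although the shapes may degenerate [1, 7]. Algorithms, however, prefer points $w^k$ supplied by the bounding problem, and insert a bisection only from time to time.

Tuy [13] proved two theorems on such mixed processes. The first implies that (1) holds when bisections occur infinitely often and all the points $w^k$ satisfy an eccentricity condition with a fixed constant. The second, his central result, drops the eccentricity condition. It says that infinitely many bisections alone yield a subsequence along which

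$$s^{ki}\to s^i\ (i=1,\dots,n),\qquad w^k\to w,\qquad w\text{ is a vertex of }\operatorname{conv}\{s^1,\dots,s^n\}. \tag{2}$$

The subsequence can be chosen among the non-bisection steps if there are infinitely many of them. Property (2), called *weak exhaustiveness*, suffices for the convergence of many algorithms (cf. [14]). It is obtained by compactness and carries no rate.

Later work has gone in two directions. Horst [4] and Dickinson [3] studied the exhaustiveness of generalized bisection schemes. For concave minimization over a polytope, bisections were shown to be dispensable when $w^k$ is taken from the solution of the bounding linear program [5, 8, 9, 10, 11]; these proofs use the optimality of that solution. For arbitrary points $w^k$ we know of no quantitative form of (2).

The purpose of this paper is to give the sharp quantitative form. For $n\ge3$ put

$$J=\lfloor (n-1)/2\rfloor,\qquad \kappa=2-2^{1-J}. \tag{3}$$

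Thus $\kappa=1$ for triangles and tetrahedra, $\kappa=3/2$ for $n=5,6$, $\kappa=7/4$ for $n=7,8$, and so on. We show that $m$ bisections force some subdivision point to within $C\delta_0m^{-1/\kappa}$ of a vertex, where $C$ depends only on $n$. More precisely, the $\kappa$th powers of the smallest distances seen so far, summed over the bisection steps, are at most $C\delta_0^\kappa$. Conversely, every nonincreasing sequence with a sufficiently small sum of $\kappa$th powers bounds these distances from below in some non-exhaustive process. This remains so if every $N$th step is required to be a bisection, for any given $N\ge3$.

Section 2 proves the inequality and derives a condition for exhaustiveness. Section 3 gives the examples and the resulting exact statements about (1) and (2). Section 4 applies the inequality to d.c. programming.

## 2. A Series Condition for Exhaustiveness

Let $n\ge3$, and let $S_0\supset S_1\supset\cdots$ be a finite or infinite sequence of $(n-1)$-simplices in $R^{n-1}$. *Step* $k$ selects a point

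$$w^k=\sum_i\lambda_{ki}s^{ki},\qquad\lambda_{ki}\ge0,\qquad\sum_i\lambda_{ki}=1,$$

other than a vertex, and substitutes it for a vertex with $\lambda_{ki}>0$. That vertex is *discarded*; it belongs to no later simplex. The step is a *bisection* if $w^k$ is the midpoint of a longest edge. We denote the set of bisection steps by $\Delta$. Put

$$d_k=\min_i\|s^{ki}-w^k\|,\qquad \sigma_k=\sum_i\lambda_{ki}\|s^{ki}-w^k\|.$$

Then $0<d_k\le\sigma_k\le\delta_k$. The number $\sigma_k$ is the largest error at $w^k$ of affine interpolation of a 1-Lipschitz function on $S_k$. Our upper bounds concern $\sigma_k$ and our lower bounds concern $d_k$, so each holds for both quantities.

We often use the identity

$$\sum_i\lambda_i\|x^i-y\|^2=\|w-y\|^2+\sum_i\lambda_i\|x^i-w\|^2, \tag{4}$$

valid for any convex combination $w=\sum\lambda_ix^i$ and any $y$. It shows that two points of a polytope whose distance equals the diameter are both vertices. It also shows that for $k\in\Delta$ all of $S_k$ lies within $(\sqrt3/2)\delta_k$ of $w^k$.

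DEFINITION (cf. [13]). Step $k$ satisfies the *$\rho$-eccentricity condition* if $\max_i\|w^k-s^{ki}\|<\rho\delta_k$. We write $\sigma_k^\rho=\delta_k$ if it does, and $\sigma_k^\rho=\sigma_k$ if it does not.

THEOREM 1. *Let $\sqrt3/2<\rho<1$ and $\eta_k=\min_{l\le k}\sigma_l^\rho$. There is a constant $C$, depending only on $n$ and $\rho$, such that*

$$\sum_{k\in\Delta}\eta_k^\kappa\le C\delta_0^\kappa. \tag{5}$$

The proof takes three lemmas. The idea is that a set of bisections can be cut into few blocks, in each of which two more vertices stay fixed. Each repetition of this cutting halves the distance from the exponent to 2. Throughout the proof, $C$ denotes constants depending only on $n$ and $\rho$.

We may suppose the sequence finite. Put $\beta=(1-\rho)/4$, and group the steps according to the integer $i\ge0$ for which

$$(1-\beta^2)^{i+1}<\delta_k^2/\delta_0^2\le(1-\beta^2)^i.$$

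Fix one group $I$, which is an interval of indices, and rescale so that

$$1-\beta^2<\delta_k^2\le1\qquad(k\in I). \tag{6}$$

It suffices to prove $\sum_{k\in\Delta\cap I}\eta_k^\kappa\le C$, since (5) then follows by summing a geometric series. Note that $\delta_k>1-\beta>\rho$ on $I$.

For $k\in\Delta$ let $[a_k,b_k]$ be the bisected edge and $e_k=b_k-a_k$. For a nonempty set $K\subset\Delta\cap I$ define:

- $h(K)=\delta_{\min K}^2-\delta_{\max K}^2$;
- $Z(K)$, the set of vertices common to all $S_k$, $k\in K$;
- $\operatorname{rank}K$, equal to $|Z(K)|+1$ if the edges $[a_k,b_k]$, $k\in K$, have a common endpoint, and to $|Z(K)|$ otherwise.

LEMMA 1. *Let $0<\eta\le\eta_{\max K}$.*

(i) *If $h(K)\le H$ with $H>0$, the vectors $e_k$, $k\in K$, can be covered by $C$ balls of radius $\sqrt H/12$.*

(ii) *If $h(K)<\eta^2$, then $|K|\le n-1$.*

(iii) *If $|Z(K)|\ge n-1$, then $|K|\le2$.*

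*Proof.* Let $f=\min K$.

(i) Each $e_k$ is a convex combination of the $n^2$ vectors $s^{fi}-s^{fj}$, whose norms are at most $\delta_f$. By (4) with $y=0$, one of these vectors is within $(\delta_f^2-\delta_k^2)^{1/2}\le\sqrt H$ of $e_k$. Cover each of the $n^2$ balls of radius $\sqrt H$ so obtained by smaller balls.

(ii) We adapt the colouring argument of [13]. Suppose that for some $k\in K$ an endpoint of $[a_k,b_k]$ equals $w^l$, with $f\le l<k$. The other endpoint $y$ lies in $S_l$. If step $l$ satisfies the $\rho$-eccentricity condition, then $\|w^l-y\|<\rho<\delta_k$. Otherwise $\sigma_l\ge\eta$, and (4) gives

$$\|w^l-y\|^2\le\delta_l^2-\sigma_l^2\le\delta_f^2-\eta^2<\delta_k^2.$$

Both cases are impossible. So every step of $K$ bisects an edge between two vertices of $S_f$ and discards one of them. This can happen at most $n-1$ times.

(iii) Suppose $k<k'<k''$ belong to $K$. Step $k$ discards a vertex outside $Z(K)$, so the vertex set of $S_{k+1}$ is $Z(K)\cup\{w^k\}$. The edges at $w^k$ are shorter than $\rho$, so all longest edges of $S_{k+1}$ join points of $Z(K)$. Since $Z(K)\subset S_{k'}$, we have $\delta_{k'}=\delta_{k+1}$. Hence $[a_{k'},b_{k'}]$ is a longest edge of $S_{k+1}$, and step $k'$ discards a point of $Z(K)$. This point is then missing from $S_{k''}$, a contradiction. □

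Next we introduce a potential. It is a localized mean width; the mean width itself was used by Manselli and Pucci [12] to bound the length of steepest descent curves. Put

$$\psi_k(v)=\max_{x\in S_k}\langle v,x\rangle,\qquad\Phi_k(v)=2\psi_k(v)+2\psi_k(-v)-\|v\|^2.$$

The function $\Phi_k$ is even in $v$ and nonincreasing in $k$. From $\langle v,e_k\rangle\le\psi_k(v)+\psi_k(-v)\le\delta_k\|v\|$ we get

$$\delta_k^2-\|v-e_k\|^2\le\Phi_k(v)\le\delta_k^2\qquad(k\in\Delta). \tag{7}$$

LEMMA 2. *Let $B$ be a ball of radius $r\le\beta$, and let $F_k$ be the mean value of $\Phi_k$ over $B$. Suppose that every $e_k$, $k\in K$, is within $r/2$ of the centre of $B$, and let $0<\eta\le\eta_{\max K}$. Then $K$ can be cut into at most*

$$C\Big(1+\frac{F_{\min K}-F_{\max K}}{r\eta}\Big) \tag{8}$$

*consecutive blocks with the following property. For each block $R$ there are disjoint nonempty sets $E^+,E^-\subset Z(R)$ such that, for all $k\in R$:*

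(a) *$\langle e_k,b_k-z\rangle\le9r^2/2$ for $z\in E^+$, and $\langle e_k,z-a_k\rangle\le9r^2/2$ for $z\in E^-$;*

(b) *$E^+=\{b_k\}$ if $|E^+|=1$, and $E^-=\{a_k\}$ if $|E^-|=1$.*

*Proof.* For a vertex $z$ of $S_k$ let $N_k(z)=\{v:\langle v,z\rangle=\psi_k(v)\}$ be its normal cone. Put $\alpha=2^{-n}/n$. Let $E_k^+$ be the set of vertices $z$ of $S_k$ with

$$\operatorname{vol}(N_k(z)\cap B)\ge\alpha\operatorname{vol}B,$$

and define $E_k^-$ in the same way with $-B$ in place of $B$. These sets are nonempty because the normal cones cover the space. We argue for $E_k^+$; the case of $E_k^-$ is symmetric.

Let $k\in K$. For every $z\in S_k$ the inequality $\|z-a_k\|\le\|e_k\|$ gives

$$\langle e_k,b_k-z\rangle\ge\tfrac12\|b_k-z\|^2. \tag{9}$$

If $z\in E_k^+$, choose $v\in N_k(z)\cap B$. Then

$$\langle e_k,b_k-z\rangle\le\langle e_k-v,b_k-z\rangle\le\tfrac32r\|b_k-z\|.$$

Together with (9), this gives $\|b_k-z\|\le3r$ and the inequality in (a). Since $6r<\delta_k$, the sets $E_k^+$ and $E_k^-$ are disjoint.

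Suppose that $z\in E_k^+$ and $z\ne b_k$. By (9), the half-ball

$$\{v:\|v-e_k\|\le r/2,\ \langle v-e_k,b_k-z\rangle>0\}$$

does not meet $N_k(z)$. It lies in $B$ and has volume $2^{-n}\operatorname{vol}B$. Hence another vertex belongs to $E_k^+$. This gives (b).

As long as $z$ remains a vertex, $N_k(z)$ can only grow. Thus $z$ belongs to $E_k^+$ for an interval of indices $k$. We take as blocks the maximal runs in $K$ on which $(E_k^+,E_k^-)$ is constant. It remains to bound the number $M$ of points of $\bigcup_{k\in K}E_k^+$ by (8).

At most $n$ of these points are vertices of $S_{\min K}$. Any other one is of the form $z=w^l\in E_k^+$, with $k\in K$ and $\min K\le l<k$. We have $a_k\in S_l$ and

$$\|z-a_k\|\ge\delta_k-3r>1-4\beta=\rho.$$

So step $l$ violates the $\rho$-eccentricity condition, and $\sigma_l\ge\eta$. For $v\in N_k(z)$, using $\sum_i\lambda_{li}(s^{li}-z)=0$, we obtain

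$$\Phi_l(v)-\Phi_k(v)\ge2\max_i\langle v,s^{li}-z\rangle\ge2\sum_i\lambda_{li}\langle v,s^{li}-z\rangle_+=\sum_i\lambda_{li}|\langle v,s^{li}-z\rangle|.$$

For $x\neq0$, the slab $|\langle v,x\rangle|\le\tau r\|x\|$ occupies a fraction at most $C\tau$ of $B$. Choose $\tau$ so that this fraction is at most $\alpha/2$, and integrate over $N_k(z)\cap B$. Since $\Phi_l\ge\Phi_k$ on the rest of $B$, we get

$$F_l-F_k\ge\tfrac12\alpha\tau r\sigma_l\ge r\eta/C.$$

Associate one such interval $[l,k)$ with each of these points $z$. If $t\in[l,k)$, then $z$ is a vertex of $S_{t+1}$, so no $t$ lies in more than $n$ of the intervals. Summing gives

$$(M-n)\,r\eta\le Cn\,(F_{\min K}-F_{\max K}).\qquad□$$

An edge cannot be bisected twice. Hence, in a block with $|R|\ge2$, the sets $E^+$ and $E^-$ are not both singletons. If one of them is, its element is a common endpoint of the bisected edges. Therefore

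$$\operatorname{rank}R\ge4\quad\text{for every block with }|R|\ge2. \tag{10}$$

We shall also use the inequality

$$(1+Y)^\theta\le U^\theta(1+Y/U)\qquad(Y\ge0,\ U\ge1,\ 0\le\theta\le1). \tag{11}$$

LEMMA 3. *Let $0\le j\le J-1$ and $\theta_j=1-2^{-j}$. If $\operatorname{rank}K\ge2(J-j)+2$ and $0<\eta\le\eta_{\max K}$, then*

$$|K|\le C\big(1+h(K)/\eta^2\big)^{\theta_j}.$$

*Proof.* If $j=0$, then $|Z(K)|\ge2J+1\ge n-1$, and Lemma 1(iii) applies. Let $j\ge1$, and assume the assertion for $j-1$. Put $g=\max K$. For each of the numbers $H=h(K),h(K)/2,h(K)/4,\dots$ that is at least $\eta^2$, form the layer

$$K^H=\{k\in K:\ H/2<\delta_k^2-\delta_g^2\le H\}.$$

The steps in no layer satisfy $\delta_k^2-\delta_g^2<\eta^2$. By Lemma 1(ii) there are at most $n-1$ of them.

Fix $H$, and put $X=H/\eta^2\ge1$ and $r=\sqrt H/6$. By (6), $r\le\beta$. Lemma 1(i) splits $K^H$ into $C$ classes to which Lemma 2 applies with this radius. By (7), $F_k$ decreases over a class by at most $H+9r^2/4\le2H$. So each class is cut into at most $C\sqrt X$ blocks.

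We claim that every block with $|R|\ge2$ satisfies

$$\operatorname{rank}R\ge\operatorname{rank}K+2. \tag{12}$$

First, $Z(K)$ cannot contain both a point $z\in E^+$ and a point $z'\in E^-$. Otherwise (a) would give $\langle e_k,z-z'\rangle\ge\delta_k^2-9r^2$ for $k\in R$, and then

$$\delta_g^2\ge\|z-z'\|^2\ge2\langle e_k,z-z'\rangle-\delta_k^2\ge\delta_k^2-H/2,$$

contrary to the definition of $K^H$.

So we may assume that $E^+$ is disjoint from $Z(K)$. If $|E^+|\ge2$, then (12) is immediate. If $E^+=\{z\}$, then $z$ is a new element of $Z(R)$, and by (b) it is a common endpoint of the edges bisected in $R$. The edges bisected in $K$ have no common endpoint in this case. Such a point would lie in $Z(K)$, hence differ from $z$, and all steps of $R$ would bisect the same edge. So (12) holds again.

The induction hypothesis therefore bounds the size of every block; for singletons the bound is trivial. The blocks of one class are consecutive, so $\sum_Rh(R)\le H$. By (11) with $U=\sqrt X$, the size of a class is at most

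$$C\sum_R\Big(1+\frac{h(R)}{\eta^2}\Big)^{\theta_{j-1}}\le CX^{\theta_{j-1}/2}\sum_R\Big(1+\frac{h(R)}{\eta^2\sqrt X}\Big)\le CX^{(1+\theta_{j-1})/2}=CX^{\theta_j}.$$

Since $\theta_j\ge1/2$, summation over the layers completes the induction. □

*Proof of Theorem 1.* Apply Lemma 1(i) to $\Delta\cap I$ with $H=\beta^2$. This gives $C$ classes, each satisfying the hypothesis of Lemma 2 for some ball of radius $r=\beta/6$. Fix a class and its ball. Since $\eta_k\le1$ is nonincreasing, the class is the union of the consecutive sets $K_i$ of its steps with

$$2^{-i-1}<\eta_k\le2^{-i}\qquad(i\ge0).$$

For nonempty $K_i$ put $f_i=F_{\min K_i}-F_{\max K_i}$. By (6) and (7),

$$\sum_i\big(f_i+h(K_i)\big)\le C.$$

Let $\eta=2^{-i-1}$ and $\theta=\theta_{J-1}=\kappa-1$. Lemma 2 cuts $K_i$ into at most $C(1+f_i/\eta)$ blocks. By (10), Lemma 3 with $j=J-1$ applies to every block that is not a singleton. Using (11) with $U=1/\eta$, we find

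$$|K_i|\le C\sum_R\Big(1+\frac{h(R)}{\eta^2}\Big)^{\theta}\le C\eta^{-\theta}\Big(1+\frac{f_i+h(K_i)}{\eta}\Big).$$

Hence $\sum_{k\in K_i}\eta_k^\kappa\le C\big(2^{-i}+f_i+h(K_i)\big)$. Summing over $i$ and over the classes proves the theorem. □

COROLLARY 1. *Let $\gamma_k>0$ be nonincreasing, with $\sum_{k\in\Delta}\gamma_k^\kappa=\infty$, and let $\rho\in(0,1)$. If every sufficiently large $k$ satisfies either the $\rho$-eccentricity condition or $\sigma_k\ge\gamma_k\delta_k$, then (1) holds.*

*Proof.* We may increase $\rho$ beyond $\sqrt3/2$ and omit finitely many initial steps. If $\delta_k\ge\delta>0$ for all $k$, then $\eta_k\ge\delta\min\{1,\gamma_k\}$. This contradicts (5). □

REMARK. Corollary 1 extends the case of Theorem 1 of [13] in which the distinguished steps are bisections. That theorem admits more general distinguished steps, namely those for which $w^k$ is a convex combination of vertices incident to edges longer than $\rho\delta_k$ (*$\rho$-dominance*). Corollary 1 would be false for such steps.

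To see this, let $\rho>\sqrt3/2$ and take a triangle with longest edge $[a,b]$. Replace its third vertex by a point $w$ very near $b+\frac12(1-\rho)(a-b)$. Then replace $w$ by $(a+w)/2$, and repeat. Every second step satisfies both $\rho$-dominance and $\rho$-eccentricity, and $d_k$ stays bounded away from zero. Yet the edge $[a,b]$ is never lost.

## 3. Exact Order of Weak Exhaustiveness

We now ask whether the series in Corollary 1 could be replaced by a weaker requirement. The following theorem shows that it cannot. For triangles the construction is essentially the counterexample of [13, Section 3]. For $n\ge5$ we use a tower of $J$ levels of vertices, each level moving much more often than the level which supports it.

THEOREM 2. *Let $n\ge3$ and $N\ge3$. There is $c>0$, depending only on $n$ and $N$, with the following property. For every nonincreasing sequence $\gamma_k>0$ with $\sum_{k\ge0}\gamma_k^\kappa\le c$, there is an infinite nested sequence in which the steps $N-1,2N-1,\dots$ are bisections and*

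$$\tfrac12\le\delta_k\le2,\qquad d_k\ge\gamma_k\qquad\text{for all }k.$$

*Proof.* All $o(\cdot)$ estimates refer to $c\to0$ and are uniform in the step index.

The steps $mN,\dots,mN+N-1$ form *round* $m$. At the start of round $m$ the vertices are:

- the origin $a$;
- a *leader* $p_m$ of norm $1+o(1)$;
- a *spare* vertex of norm $\frac12+o(1)$;
- *supports* $q_j^+,q_j^-$ for $1\le j\le J-1$;
- if $n$ is even, one *inactive* vertex of norm $\frac34+o(1)$, which never changes.

All simplices will lie in a cone with apex $a$ and angle $o(1)$ around the last coordinate axis. Consequently every longest edge joins $a$ to a vertex of greatest norm.

An *idle* step replaces the spare vertex by half of itself. The first step of a round is idle or renews a support, and the next $N-3$ steps are idle. The last step but one replaces the spare vertex by a new leader $p_{m+1}$. The last step bisects $[a,p_m]$ and discards $p_m$, and the midpoint becomes the spare vertex.

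At idle steps and bisections, $w^k$ is within $o(1)$ of the point of the axis at height $2^{-i}$, where $1\le i\le N-1$. For these steps $d_k$ is thus bounded below by a constant depending on $N$, and $d_k\ge\gamma_k$ when $c$ is small.

*The case $n=3,4$.* Here $\kappa=1$ and there are no supports. Choose the nonzero initial vertices linearly independent, within angle $c$ of the axis, and with $\|p_0\|=1$. Let $p_{m+1}$ be the point at distance $\gamma_{mN}$ from $p_m$ on the segment joining $p_m$ to the spare vertex. Then

$$\|p_m\|-\gamma_{mN}\le\|p_{m+1}\|<\|p_m\|.$$

So $\|p_m\|\ge1-c$, the edge $[a,p_m]$ is longest when it is bisected, and all requirements are met.

*The case $n\ge5$.* We proceed in five stages.

1) *Scales.* Put $\varepsilon_0=400\gamma_0$ and $t_0=0$, and define

$$\varepsilon_{m+1}=\max\{400\gamma_{(m+1)N},\ \varepsilon_m-\varepsilon_m^{\kappa+1/2}\},\qquad t_{m+1}=t_m+\varepsilon_m^\kappa.$$

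The sequence $\varepsilon_m$ is nonincreasing, and

$$\varepsilon_l-\varepsilon_m\le\sqrt{\varepsilon_l}\,(t_m-t_l)\qquad(l\le m). \tag{13}$$

When the maximum is attained by its first term, $\varepsilon_m\le2\varepsilon_{m+1}=800\gamma_{(m+1)N}$. Otherwise $\varepsilon_m^\kappa=(\varepsilon_m-\varepsilon_{m+1})/\sqrt{\varepsilon_m}$. Hence

$$t_m\le800^\kappa c+2\sqrt{\varepsilon_0}=o(1).$$

Let $r_j(m)=\varepsilon_m^{1-2^{-j}}$ for $1\le j\le J$. Within round $m$ we write simply $\varepsilon$ and $r_j$. Then

$$r_1^2=\varepsilon,\qquad r_j^2=\varepsilon r_{j-1}\ \ (j\ge2),\qquad r_J^2=\varepsilon^\kappa,$$

and moreover $r_{j+1}=o(r_j)$ and $\varepsilon=o(r_J)$.

2) *Coordinates and rules.* We describe the points other than $a$ as

$$P(x,z,t)=\frac{(x,z,1)}{1+t},\qquad x\in R,\quad z\in R^{n-3},\quad t\ge0.$$

The map $P$ is projective. It carries convex combinations into convex combinations with the same set of positive weights, and increasing $t$ moves a point along the segment towards $a$. Near $(0,0,0)$ it shrinks distances by a factor of at most 2.

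Initially $(x,t)$ equals $(0,0)$ for the leader, $(\pm r_j,4r_j^2)$ for $q_j^\pm$, $(0,1)$ for the spare vertex and $(0,\frac13)$ for the inactive vertex. We put $z=0$ for $q_1^\pm$. The $n-3$ vertices other than $a,q_1^\pm$ receive as $z$ distinct unit coordinate vectors multiplied by $\varepsilon_0$. This gives a nondegenerate simplex $S_0$.

The $2J-2$ supports are inspected cyclically, one in the first step of each round. Suppose that $q_j^\pm$ is inspected in round $m$ and has coordinates $(x,t)$. If $t-t_m>3r_j^2$, the step is idle. Otherwise the support is replaced by a point with

$$t'=t_m+4r_j^2.$$

For $j=1$ we take $x'=\pm r_1$. For $j\ge2$ we take $x'\in\{\pm r_j,\ \pm r_j+\varepsilon/100\}$, chosen so that $|x'-x|\ge\varepsilon/200$.

The new leader has $t'=t_{m+1}$ and $x'\in\{0,\varepsilon/100\}$, chosen to differ by at least $\varepsilon/200$ from the $x$-coordinate of $p_m$. The $z$-coordinates are specified in stage 4.

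3) *Estimates.* Throughout round $m$, each support $q_j^\pm$ satisfies

$$2r_j^2\le t-t_m\le5r_j^2,\qquad x=\pm r_j(1+o(1)). \tag{14}$$

Indeed, initially and after each inspection we have $t-t_m>3r_j^2$. Before the next inspection is over, $t_m$ grows by at most $2Jr_J^2=o(r_j^2)$, while $r_j$ does not increase. This proves the lower bound.

If the support was placed in round $l$ (with $l=0$ for the initial supports), then $t_m-t_l\le t-t_l=4r_j(l)^2$. By (13),

$$1-\varepsilon_m/\varepsilon_l\le4r_j(l)^2/\sqrt{\varepsilon_l}\le4\sqrt{\varepsilon_l}=o(1).$$

This gives the rest of (14). For $j\ge2$ it also gives

$$0\le r_j(l)-r_j(m)\le4r_j(l)^3/\sqrt{\varepsilon_l}\le4\varepsilon_l^{7/4}=o(\varepsilon).$$

Regard the leader as a vertex of level $J$. The passage from an old to a new vertex of level $j$, where $2\le j\le J$, then satisfies

$$r_j^2\le t'-t\le2r_j^2,\qquad|x'-x|\le\varepsilon/50. \tag{15}$$

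4) *The steps are radial subdivisions.* Let $T$ be the larger $t$-coordinate of $q_1^+$ and $q_1^-$. We maintain the inequality

$$\|z\|\le T-t \tag{16}$$

for all supports, and its strict form for the leader. Both hold initially.

For $j=1$ we take $z'=0$. The number $x'$ lies between the $x$-coordinates of $q_1^-$ and $q_1^+$, and has the same sign as that of the vertex being replaced. By (13), $t_m+4\varepsilon_m$ is nondecreasing in $m$, so $t'\ge T$. The new point is therefore a convex combination of $a,q_1^-,q_1^+$ with positive weight on the vertex being replaced. As $T$ does not decrease, (16) is preserved.

For $2\le j\le J$, consider in the $(x,t)$-plane the triangle spanned by the old vertex of level $j$ and the two supports $q_{j-1}^\pm$. By (14), these supports are displaced from the old vertex by $\pm r_{j-1}(1+o(1))$ in $x$, and by an amount between $r_{j-1}^2$ and $5r_{j-1}^2$ in $t$. The section of the triangle at height $t'$ thus contains the interval centred at $x$ of half-length

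$$(1-o(1))\,\frac{r_j^2\,r_{j-1}}{5r_{j-1}^2}\ge\frac\varepsilon6.$$

By (15), $(x',t')$ is interior to the triangle, so it is a combination of the three vertices with positive weights.

For a support, define $z'$ by the same weights; (16) is preserved by convexity. For the leader, these weights give (16) strictly. Since $(x',t')$ is interior, we can perturb them so as to give a small positive weight to the spare vertex, keeping $(x',t')$ and the strict inequality. The new leader may then replace the spare vertex, as required.

5) *Longest edges and distances.* By (14) and (16), $\|z\|\le5\varepsilon$ for the supports and for both leaders. Thus every support, and also $p_{m+1}$, satisfies

$$x^2+\|z\|^2<t-t_m.$$

For $p_{m+1}$ this holds because $\varepsilon^2=o(\varepsilon^\kappa)$. Since $t_m\le1$, each of these points has norm at most

$$\frac{1+(x^2+\|z\|^2)/2}{1+t}<\frac1{1+t_m}\le\|p_m\|.$$

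So $[a,p_m]$ is the longest edge at the last step of the round. Also $\delta_k=1+o(1)$ for all $k$.

Finally, a new support or leader differs from the old vertex of the same kind by at least $\varepsilon/200$ in $x$ or in $t$. It differs from the remaining supports and leader by at least $\varepsilon$ in $x$. Its distance from all other vertices is at least $\frac14-o(1)$. Hence $d_k\ge\varepsilon_m/400\ge\gamma_{mN}\ge\gamma_k$ at these steps also. □

Theorems 1 and 2 together give the exact statements announced in the Introduction.

THEOREM 3. *Let $n\ge3$, let $\kappa$ be given by (3), and let $\gamma_k>0$ be nonincreasing.*

(i) *If the steps $0,\dots,k$ of a nested sequence include $m\ge1$ bisections, then*

$$\min_{l\le k}d_l\le\min_{l\le k}\sigma_l\le C\delta_0m^{-1/\kappa},$$

*where $C$ depends only on $n$. Conversely, for every $N\ge3$ and $m\ge1$ there is a sequence in which every $N$th step is a bisection and*

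$$\min_{l<Nm}d_l\ge c'\delta_0m^{-1/\kappa},$$

*where $c'>0$ depends only on $n$ and $N$.*

(ii) *If $\sum_{k\in\Delta}\gamma_k^\kappa=\infty$, then either (1) holds, or there is a subsequence of non-bisection steps along which (2) holds and $\sigma_k/\gamma_k\to0$.*

(iii) *Let $N\ge3$, and consider the infinite sequences in which every $N$th step is a bisection and $d_k\ge\gamma_k\delta_k$ for all large $k$. All of them are exhaustive if and only if*

$$\sum_k\gamma_k^\kappa=\infty.$$

*The same is true with $\sigma_k$ in place of $d_k$.*

*Proof.* (i) For the upper bound use (5) with $\rho=0.9$. Each of the first $m$ terms of the sum is at least $(\min_{l\le k}\sigma_l)^\kappa$. For the lower bound apply Theorem 2 to the sequence whose first $Nm$ terms equal $(c/(2Nm))^{1/\kappa}$, followed by a sufficiently small nonincreasing tail.

(ii) Suppose $\delta_k\to\delta>0$. For each integer $\nu\ge8$, apply Corollary 1 with $\rho=1-1/\nu$ and the sequence $\gamma_k/\nu$. We obtain $k_\nu>\nu$ such that, for $k=k_\nu$,

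$$\max_i\|w^k-s^{ki}\|\ge(1-1/\nu)\delta_k,\qquad\sigma_k<\gamma_k\delta_k/\nu.$$

These steps are not bisections, since $7/8>\sqrt3/2$. We conclude as in [13]. Along a subsequence, $w^k\to w$ and $s^{ki}\to s^i$, and $\max_i\|w-s^i\|$ equals the diameter $\delta$ of $\operatorname{conv}\{s^1,\dots,s^n\}$. By (4), $w$ is a vertex of this polytope.

(iii) If the series diverges, then by monotonicity it diverges over every $N$th index, and Corollary 1 applies. If it converges, apply Theorem 2 to $\min\{2\gamma_k,\tau\}$, with $\tau>0$ so small that the sum of the $\kappa$th powers is at most $c$. The resulting sequence is not exhaustive, and $\sigma_k\ge d_k\ge2\gamma_k\ge\gamma_k\delta_k$ for all large $k$. □

When (1) holds, (2) holds along every subsequence. So Tuy's theorem on weak exhaustiveness is the case $\gamma_k\equiv1$ of (ii). By (iii), for $N\ge3$ the requirement $d_k\ge k^{-\mu}\delta_k$ with $\mu>0$ guarantees exhaustiveness precisely when $\mu\le1/\kappa$. The threshold is $1$ for $n=3,4$, it is $2/3$ for $n=5,6$, and it decreases to $1/2$ as $n\to\infty$.

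## 4. Applications

Theorem 1 assumes nothing about the origin of the points $w^k$. It therefore applies equally when the feasible set is nonconvex. Consider the d.c. program

$$\min\{f_0(x)-g_0(x):\ x\in S_0,\ f_i(x)-g_i(x)\le0\ (i=1,\dots,p)\}.$$

Here $S_0$ is an $(n-1)$-simplex with $n\ge3$, the functions $f_i,g_i$ are convex and continuous on $S_0$, and each $g_i$ is Lipschitz with constant $L$.

For a subsimplex $S$, let $\ell_i^S$ be the affine function that agrees with $g_i$ at the vertices of $S$. Then $\ell_i^S\ge g_i$ on $S$, so

$$\mathrm{CP}(S)\qquad\min\{f_0(x)-\ell_0^S(x):\ x\in S,\ f_i(x)-\ell_i^S(x)\le0\ (i=1,\dots,p)\}$$

is a convex relaxation of the problem on $S$. We assume that it is solved exactly, and denote a solution by $\omega(S)$.

Fix $\varepsilon>0$ and an integer $N\ge1$. The following algorithm uses the normalized $\omega$-subdivision rule of [13], with the periodic bisections performed unconditionally. Initially the only current simplex is $S_0$, of generation 1.

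1) Delete every current simplex $S$ for which $\mathrm{CP}(S)$ is infeasible. If none remains, stop: the problem is infeasible.

2) Select a current simplex $S$ for which $\mathrm{CP}(S)$ has the least optimal value, and put $\omega=\omega(S)$. If $\ell_i^S(\omega)-g_i(\omega)\le\varepsilon$ for $i=0,\dots,p$, stop.

3) If the generation of $S$ is a multiple of $N$, bisect $S$. Otherwise subdivide it radially at $\omega$. Replace $S$ by its subsimplices and return to 1).

On stopping in 2), the point $\omega$ violates no constraint by more than $\varepsilon$. Its objective value exceeds that of any feasible point by at most $\varepsilon$.

THEOREM 4. *The algorithm terminates, and no branch of its tree contains more than*

$$N\big(1+C(L\delta_0/\varepsilon)^\kappa\big)$$

*subdivisions, where $C$ depends only on $n$.*

*Proof.* Suppose that $S=[s^1,\dots,s^n]$ is subdivided, and write $\omega=\sum_j\lambda_js^j$. For some $i$,

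$$\varepsilon<\sum_j\lambda_j\big(g_i(s^j)-g_i(\omega)\big)\le L\sum_j\lambda_j\|s^j-\omega\|.$$

Along any branch we therefore have $\sigma_k>\varepsilon/L$ at a subdivision at $\omega$, and $\sigma_k=\delta_k/2>\varepsilon/(2L)$ at a bisection. By Theorem 3(i), the branch contains at most $C(L\delta_0/\varepsilon)^\kappa$ bisections. This gives the bound. Since every node has at most $n$ children, the tree is finite. □

REMARKS. (i) Theorem 4 is an upper bound only. The examples of Theorem 2 show that its exponent cannot be lowered by an argument valid for arbitrary subdivision points when $N\ge3$. We do not claim that they arise from a particular d.c. program.

(ii) The placement of the bisections matters. By Kearfott's theorem [6], $n-1$ consecutive bisections multiply the diameter by at most $\sqrt3/2$. Performing them periodically in runs of this length therefore gives geometric decay, whatever the other steps are. Theorem 3 shows that isolated bisections with period $N\ge3$ guarantee only the order $m^{-1/\kappa}$ for the distance to the vertices.
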